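# The Price of Stages: Tight Hardness of Approximation for Multi-stage Stochastic Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a multi-stage stochastic covering problem, information about the elements to be covered arrives over $k$ stages, and sets may be bought in every stage. Swamy and Shmoys showed that an LP-relative $\rho$-approximation algorithm for a deterministic covering problem yields a $k\rho$-approximation algorithm for its $k$-stage version, and asked whether the dependence on $k$ can be removed. It was later removed for set cover and vertex cover.

We prove that in general the factor $k$ is optimal. For every $k\ge2$ and $\epsilon>0$, we exhibit a covering problem that has an LP-relative $\rho$-approximation algorithm, for a constant $\rho$, and whose $k$-stage version is NP-hard to approximate within $(1-\epsilon)k\rho$. This holds even when the scenarios are listed explicitly, the stages are independent, and all costs are nondecreasing and known in advance. Linear growth is also unavoidable for classical problems. We show that the approximation threshold of $k$-stage multicut on trees is $(1+o(1))k$, and that of $k$-stage laminar set cover is $k/2$ up to an additive 1, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

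## 1 Introduction

A planner who must meet an uncertain demand can act early, when resources are cheap, or late, when more is known. *Multi-stage stochastic covering* is a basic model of this trade-off. We are given a set system and a scenario tree with $k$ levels. A random root-leaf path of the tree is revealed one node at a time, and at each node we may buy sets at that node's costs. The leaf specifies target elements, which the sets bought along the path must cover. The goal is to minimize the expected cost. For example, in multicut on trees we buy the removal of edges of a tree network while we gradually learn which pairs of terminals must be separated.

How much harder is such a problem than its deterministic version? Swamy and Shmoys [21], extending their 2-stage work [19], gave a general upper bound. For constant $k$, the LP relaxation can be solved almost optimally from samples, in time polynomial in the input size and the largest ratio $\lambda$ of the costs of a set in successive stages. Any LP-relative $\rho$-approximation algorithm for the deterministic problem then rounds the solution with a loss of $k\rho$. This gives ratios of about $k\ln n$ for set cover, and $2k$ for vertex cover and multicut on trees. They posed the removal of the dependence on $k$ as an open problem [22]. Srinivasan [20] (see also [5]) removed it for set cover and vertex cover, which suggested that the factor $k$ might be an artifact of the rounding method.

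Our main result is that *the factor $k$ is best possible, including its leading constant*. Call a set system *$b$-hierarchical* if its elements are the leaves of a tree and every set is a union of at most $b$ sibling subtrees. These systems admit an LP-relative $H_b$-approximation algorithm, where $H_b$ is the harmonic number, so their $k$-stage version has a $kH_b$-approximation algorithm. We prove that for every $k\ge2$, every $\epsilon>0$ and all large constants $b$, it is NP-hard to achieve the ratio $(1-\epsilon)kH_b$ (Theorem 6.5). Thus no algorithm, LP-based or not, improves the general bound of [21]. The case $k=2$ shows that the factor 2 of [19] is optimal as well.

The hard instances use little of the generality of the model. They have polynomially many scenarios, independent stages and polynomially bounded $\lambda$. The cost of a set changes at most once, upwards, at a time known in advance. The loss is caused by uncertainty: with a single scenario one would buy each set in its cheapest stage, and the deterministic guarantee would apply.

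We then determine the thresholds of two classical problems (Theorem 7.5). Multicut on trees has a 2-approximation algorithm in the deterministic setting [8]. Its $k$-stage version is hard to approximate within $k-1$, and we improve the upper bound from $2k$ to $k+O(\sqrt{k\log k})$. Laminar set cover, the case $b=1$, can be solved exactly with one or two stages. With $k$ stages it has a $k/2$-approximation algorithm, is hard to approximate within $k/2-1$, and is Unique-Games-hard to approximate within $k/2-\epsilon$. These hardness results use randomized reductions.

Our reductions have to make a problem hard while keeping its set system easy for every cost vector and every target set. We place a copy of a hard gadget at each node of a tree of height $k$. A deterministic algorithm can solve the copies one after another from the bottom up, and its errors do not accumulate. In the stochastic instance, stage $j$ reveals how the copies at height $j$ are attached to their children, just after the sets below have become expensive. A lower copy must therefore be solved without knowing which constraint it will serve. We show that the errors of the $k$ levels then add up.

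To our knowledge, no hardness result growing with $k$ was known for a problem covered by the rounding theorem of [21]. Some 2-stage problems, such as shortest paths with scenario-dependent costs, are much harder than their deterministic versions [17], but they do not satisfy the hypothesis of that theorem. Byrka and Shin [4] proved a lower bound of $7/6$ for online rounding of bipartite edge cover, whose LP is integral. Gupta, Pál, Ravi and Sinha [9] gave multi-stage algorithms for costs that all inflate in the same proportion, a restriction that our hard instances do not satisfy.

Several ingredients come from earlier work. Our gadget modifies the set cover reductions of Lund and Yannakakis [14] and Feige [7]. It uses the bounded-size parameters of Trevisan [23] and an agreement argument as in Moshkovitz [16]. The constant $k/2$ comes from vertex cover in $k$-partite hypergraphs, studied by Lovász [13], Aharoni, Holzman and Krivelevich [1], and Guruswami, Sachdeva and Saket [10]. Mizutani [15] transferred those bounds to a deterministic allocation problem with $k$ unrelated monotone submodular costs. In our setting all $k$ stages must use one laminar family, and the main work is to overcome this restriction.

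## 2 Preliminaries

Throughout, $k\ge2$ is a constant. We write $[n]=\{1,\dots,n\}$ and $H_b=\sum_{i=1}^b1/i$.

A *$k$-stage covering instance* consists of a set system $(U,\mathcal S)$ and a scenario tree with $k$ levels and transition probabilities. The root is stage 1. Each node has a nonnegative cost for each set, and each leaf, or *scenario*, has a target subset of $U$. A *policy* buys sets at each node so that the sets bought on every root-leaf path cover the target of that leaf. A *fractional policy* buys nonnegative amounts of sets, and must cover each target element to a total extent of at least 1. Let $OPT$ and $LP$ be the minimum expected costs of a policy and of a fractional policy. Randomization does not lower $OPT$, so our lower bounds consider only deterministic policies.

**Definition 2.1** *An LP-relative $\rho$-approximation algorithm for a class of set systems takes a system in the class, any nonnegative costs and any coverable target. It returns in polynomial time a cover whose cost is at most $\rho$ times that of the cheapest fractional cover.*

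**Theorem 2.2 ([21])** *Given such an algorithm, any fractional $k$-stage policy can be rounded, stage by stage, to a policy of at most $k\rho$ times its cost.*

The rounding covers, at each node, the elements that receive at least $1/k$ from the fractional purchases at that node.

**Definition 2.3** *A set system is $b$-hierarchical if it is given with a rooted tree whose leaves are the elements, and each set is attached to an internal node $v$ and consists of all leaves in the subtrees of at most $b$ children of $v$.*

This tree is unrelated to the scenario tree. The next lemma applies the greedy algorithm recursively. Its use of singleton sets follows the analysis of prize-collecting set cover in [12].

**Lemma 2.4** *The $b$-hierarchical set systems have an LP-relative $H_b$-approximation algorithm.*

**Proof :** We use Chvátal's analysis [6]: the greedy algorithm distributes the cost of its cover among the items so that the items in any set of size $i$ and cost $w$ pay at most $H_iw$ in total.

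Let $w$ be the cost vector and $A_v$ the set of target leaves in the subtree of $v$. Call $v$ *self-sufficient* if $A_v$ is nonempty and can be covered by sets attached within the subtree of $v$. For each such $v$, from the bottom up, we compute a cover of $A_v$ by these sets, of cost $a_v$. We also compute nonnegative weights on $A_v$, of total $a_v$, such that every set $S$ attached within the subtree has weight at most $H_bw_S$.

To process $v$, take as items the children $u$ with $A_u\ne\emptyset$. Run the greedy algorithm with the sets attached to $v$, together with a singleton $\{u\}$ of cost $a_u$ for each self-sufficient child. Choosing this singleton means using the cover computed at $u$. Let $p_u$ be the payment of item $u$.

If $u$ is self-sufficient, then $p_u\le H_1a_u=a_u$, and we scale its weights down to total $p_u$. Otherwise some leaf of $A_u$ lies in no set attached within the subtree of $u$. We give that leaf weight $p_u$ and the other leaves of $A_u$ weight 0. The weight bound is preserved for sets attached below $v$, and it holds for sets attached to $v$ by Chvátal's bound. At the root, the weights divided by $H_b$ form a feasible solution to the dual LP. ■

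All our hard instances have the following form.

**Definition 2.5** *A deadline instance has an explicitly listed scenario tree in which the outcomes of different stages are independent. Each set $S$ has a fixed deadline. It costs $c_S>0$ in all stages up to and including the deadline, and a common amount $W\ge c_S$ afterwards. The ratios $W/c_S$ are polynomially bounded.*

One can sample from a deadline instance, and estimate the expected cost of a policy on it, in polynomial time. Hence our lower bounds also apply to randomized algorithms in the black-box model of [21], unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 3 Outline of the reduction

Put $\rho=H_b$. In the usual hardness proof for set cover, a satisfiable instance is covered by choosing one label per variable, while an unsatisfiable one needs about $\rho$ labels per variable. Stacking $k$ such gadgets gains nothing if any one of them can cover everything at cost $\rho$.

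We therefore make the gadgets share the work. The labels are hashed into buckets. On the way from the root to a target leaf, each level is made responsible for a set of buckets, and together these sets contain all the buckets. In a satisfiable instance, the level responsible for the bucket of the correct label covers the leaf. The total cost is $k$.

In an unsatisfiable instance, a gadget that uses $\ell$ labels per variable fails on every set containing at most about a $\rho/\ell$ fraction of the buckets. If the failures of different levels can be combined, then a feasible solution must satisfy, roughly, $\sum_j\rho/\ell_j<1$. This forces $\sum_j\ell_j>k^2\rho$, a gap of $k\rho$.

By Lemma 2.4, the failures cannot be combined in this way in a deterministic instance. In a stochastic instance they can, because the children that realize a failure at height $j$ are chosen at random after their own purchases have been made.

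**Proof details** Section 4 constructs the gadget. We prove the trade-off with the curve $\rho/\ell$ replaced by its tangent at $\ell=k\rho$, so that it can be averaged. Section 5 constructs a family of ways to attach the gadget to the children of a node. A random member of the family samples the children well, and a set intended for one member is of almost no use for another. Section 6 assembles the $k$-stage instance. Section 7 applies a related argument to multicut on trees and laminar families, and gives the matching algorithms.

## 4 A set cover gadget with a linear trade-off

A *label cover* instance consists of a biregular bipartite graph on $X\cup Y$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_{xy}:\Sigma\to\Gamma$ for each edge $xy$. Labels $a_x\in\Sigma$ and $c_y\in\Gamma$ satisfy the edge $xy$ if $\pi_{xy}(a_x)=c_y$. The *value* is the largest fraction of edges that can be satisfied simultaneously. We use the following standard consequence of the PCP theorem and parallel repetition.

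**Theorem 4.1 ([2, 3, 7, 18])** *There is an absolute constant $\kappa$ such that, for every fixed $\delta\in(0,\frac12]$, it is NP-hard to distinguish label cover instances of value 1 from those of value at most $\delta$, even when all degrees and alphabet sizes are at most $\delta^{-\kappa}$.*

Fix an integer $R\ge3$ and a power of two $G\ge2$. Let $s$ be an integer constant that is sufficiently large in terms of $k,R,G$. In Sections 4 and 6, the notation $O(\cdot)$ hides factors depending only on $k,R,G$. Take a label cover instance from Theorem 4.1 with $\delta=s^{-3}$.

Let $q$ be the least power of two that is at least $\max(|\Gamma|,G,s^2)$, so $q=s^{O(1)}$. Identify $\Gamma$ with a subset of $\mathbb F_q$. Compose each of the $q^2$ affine maps of $\mathbb F_q$ with a fixed $(q/G)$-to-one map onto $[G]$. This gives a pairwise independent family $\mathcal F$ of $q^2$ hash functions $\Gamma\to[G]$. We call the elements of $[G]$ *buckets*.

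The next lemma is a form of Feige's partition systems [7].

**Lemma 4.2** *There is a family $Z$ of $D$ functions $\Gamma\to[R]$, with $\ln D\le\frac{s}{R-1}+O(\log s)$, that has the following property. For every function $\phi$ from at most $s$ labels of $\Gamma$ to $[R]$, some $z\in Z$ differs from $\phi$ on every label in the domain of $\phi$.*

**Proof :** There are at most $(qR+1)^s$ choices of $\phi$. A random $z$ works for a given $\phi$ with probability at least $(1-1/R)^s\ge e^{-s/(R-1)}$. By the union bound, $D=\lfloor e^{s/(R-1)}s\ln(qR+1)\rfloor+1$ independent random functions suffice with positive probability. ■

Since $s$ is a constant, we can find $Z$ by exhaustive search.

A *test* is a tuple $\tau=(y,x_1,\dots,x_R,h)$, where $y\in Y$, the $x_p$ are neighbors of $y$ (repetitions allowed), and $h\in\mathcal F$. Let $\mathcal T$ be the set of tests. In a uniformly random test, each $x_py$ is a uniformly random edge and each $x_p$ is uniform on $X$. Also,
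$$|\mathcal T|\ \ge\ |X|q^2\ \ge\ |X|s^4. \tag{1}$$

A *point* is a triple $(\tau,J,z)$ with $\tau\in\mathcal T$, $J\subseteq[G]$ and $z\in Z$. Let $\Xi$ be the set of points. For $x\in X$ and $a\in\Sigma$, define $C(x,a)\subseteq\Xi$ as follows. The point $(\tau,J,z)$, with $\tau=(y,x_1,\dots,x_R,h)$, lies in $C(x,a)$ if for some $p\in[R]$,
$$x_p=x,\qquad h(\pi_{xy}(a))\in J,\qquad z(\pi_{xy}(a))=p.$$
If $d$ is the maximum degree, then $x$ occurs in at most $Rd^Rq^2$ tests. Therefore
$$|C(x,a)|\ \le\ Rd^Rq^2\,2^GD\ \le\ \exp\Big(\frac{s}{R-1}+O(\log s)\Big). \tag{2}$$

**Lemma 4.3** *Suppose the labels $(a_x),(c_y)$ satisfy every edge. Then the sets $C(x,a_x)$, $x\in X$, cover every point $((y,x_1,\dots,x_R,h),J,z)$ with $h(c_y)\in J$.*

**Proof :** The point lies in $C(x_p,a_{x_p})$ for $p=z(c_y)$. ■

Now consider lists $L_x\subseteq\Sigma$, for $x\in X$. Call a point *uncovered* if it lies in no $C(x,a)$ with $a\in L_x$. The *slack* $g(\tau)$ of a test is the largest $g\in\{0,\dots,G\}$ such that, for every $J$ with $|J|\le g$, some point $(\tau,J,z)$ is uncovered. This is well defined because points with $J=\emptyset$ are never covered.

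**Lemma 4.4** *Suppose the label cover instance has value at most $\delta$, and let $\ell=\sum_x|L_x|/|X|$. Then, for a uniformly random test $\tau$,*
$$\mathrm E_\tau[g(\tau)]\ \ge\ \frac{2G}{k}-\frac{GR}{k^2s}\,\ell-3.$$

**Proof :** For $\tau=(y,x_1,\dots,x_R,h)$, let
$$n(\tau)=\sum_p|L_{x_p}|,\qquad \Lambda_p=\pi_{x_py}(L_{x_p}),\qquad \Lambda=\bigcup_p\Lambda_p.$$
Then $\mathrm E[n(\tau)]=R\ell$. Call $\tau$ *bad* if $n(\tau)\le2ks$ and one of the following holds:

(i) two of the sets $\Lambda_1,\dots,\Lambda_R$ intersect;

(ii) $h$ maps more than $n(\tau)/G+s/G^2$ labels of $\Lambda$ to a single bucket.

We first show that bad tests are rare. Fix $p\ne p'$, and let $\theta$ be the probability that $n(\tau)\le2ks$ and $\Lambda_p\cap\Lambda_{p'}\ne\emptyset$. Label each $x$ by a random element of $L_x$. Independently, let each $y$ choose a random neighbor $x'$ and a random $a\in L_{x'}$, and take the label $\pi_{x'y}(a)$. Use arbitrary labels when a list is empty. This labeling satisfies an expected fraction of at least $\theta/(2ks)^2$ of the edges. Hence $\theta\le(2ks)^2\delta=4k^2/s$.

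For (ii), fix $y,x_1,\dots,x_R$ with $n(\tau)\le2ks$. Over the choice of $h$, the number of labels of $\Lambda$ in a given bucket has mean and variance at most $n(\tau)/G$. By Chebyshev's inequality and a union bound over the buckets, (ii) has probability at most $2kG^4/s$. So the fraction of bad tests is $O(1/s)$, which is at most $1/G$ for large $s$.

We claim that every test that is not bad satisfies
$$g(\tau)\ \ge\ G\Big(\frac2k-\frac{n(\tau)}{k^2s}\Big)-2. \tag{3}$$
The right side is at most $G$, so a bad test violates (3) by at most $G$. Averaging (3) over all tests therefore proves the lemma.

Write $n=n(\tau)$. If $n>2ks$, the right side of (3) is negative. If $n=0$, then $g(\tau)=G$. Otherwise, consider any $J$ with $|J|\,n\le(G-1)s$. Since (ii) fails, the number of labels $c\in\Lambda$ with $h(c)\in J$ is at most
$$|J|\Big(\frac nG+\frac s{G^2}\Big)\ \le\ s.$$
Since (i) fails, each such $c$ lies in $\Lambda_p$ for exactly one index $p=\phi(c)$. Choose $z$ for this $\phi$ by Lemma 4.2. If $(\tau,J,z)$ were covered, there would be an index $p$ and a label $c\in\Lambda_p$ with $h(c)\in J$ and $z(c)=p=\phi(c)$. This contradicts the choice of $z$. Thus
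$$g(\tau)\ \ge\ \min\big(G,\lfloor(G-1)s/n\rfloor\big)\ \ge\ G\min(1,s/n)-2.$$
Now (3) follows from $2/k\le1$ and $\frac sn+\frac n{k^2s}\ge\frac2k$. ■

## 5 Hiding the gadget

Each point of the gadget will be represented by $B$ of the $N$ children of a tree node. A *placement* is an injection $\iota:\Xi\times[B]\to[N]$. The *bundle* of the point $\xi$ under $\iota$ is $\iota(\{\xi\}\times[B])$.

**Lemma 5.1** *For every constant $B\ge2$, one can compute, in time polynomial in $|\Xi|$, an integer $N$ and a nonempty family $\Omega$ of placements with the following properties.*

*(a) The images of two distinct members of $\Omega$ share fewer than $7B$ values.*

*(b) For every $\xi\in\Xi$ and $A\subseteq[N]$, the bundle of $\xi$ under a uniformly random $\iota\in\Omega$ misses $A$ with probability at most $2e^{-B|A|/N}$.*

**Proof :** Call the $K=|\Xi|B$ elements of $\Xi\times[B]$ *slots*, and put $M=KB$. Let $N$ be the least prime greater than $2BM^{4B^2}$, and identify $[N]$ with $\mathbb F_N$.

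We choose $\gamma_1,\dots,\gamma_M\in\mathbb F_N$ so that every square matrix of order at most $2B$, whose entries are $\gamma_i$'s with pairwise distinct indices, is nonsingular. This can be done greedily. Consider such a matrix whose largest index is $i$. Its determinant is an affine function of $\gamma_i$, and the coefficient of $\gamma_i$ is a cofactor that is nonzero by induction. Each matrix therefore forbids one value of $\gamma_i$, and there are fewer than $N$ matrices.

Split the sequence into $K$ vectors $c_\alpha\in\mathbb F_N^B$, one for each slot $\alpha$. Any $B$ of these vectors are linearly independent; in particular, they are distinct. For $\omega\in\mathbb F_N^B$, define $\iota_\omega(\alpha)=c_\alpha\cdot\omega$. For uniform $\omega$, this map is injective with probability at least $1-\binom K2/N\ge\frac12$. Let $\Omega$ consist of the injective maps $\iota_\omega$.

For uniform $\omega$, the $B$ values on the slots of $\xi$ are independent and uniform. They all miss $A$ with probability at most $e^{-B|A|/N}$. Conditioning on injectivity at most doubles this probability, which proves (b).

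For (a), suppose that $\iota_\omega,\iota_{\omega'}\in\Omega$, with $\omega\ne\omega'$, share at least $7B$ values. Each shared value gives a pair of slots $(\alpha,\beta)$ with $c_\alpha\cdot\omega=c_\beta\cdot\omega'$. Fewer than $B$ of these pairs have $\alpha=\beta$, since otherwise $\omega=\omega'$. By injectivity, each remaining pair shares a slot with at most two others. We can therefore choose $2B$ pairs that involve $4B$ distinct slots. Their rows $(c_\alpha,c_\beta)$ form a nonsingular matrix of order $2B$ that annihilates $(\omega,-\omega')$. Hence $\omega=\omega'=0$, a contradiction. ■

## 6 The hardness bound for $k$-stage covering

### 6.1 The instance

Apply Lemma 5.1 to the gadget of Section 4, with
$$B=\big\lceil(kG+1)\ln(2^{G+1}DkG)\big\rceil=O(s). \tag{4}$$
Set $W=k^3s/R$.

*Elements.* Take the complete $N$-ary tree of height $k$, with its leaves at height 0, and number the children of each internal node by $[N]$. Give every internal node one additional child, its *spare leaf*. The elements are all the leaves. From now on, "node" and "child" refer only to the $N$-ary tree. There are $N^{k-j}$ nodes at height $j$.

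*Sets and costs.* For each node $v$ at height $j\ge1$, each $\iota\in\Omega$ and each $(x,a)\in X\times\Sigma$, there is a set $S(v,\iota,x,a)$ attached to $v$. It consists of the leaves in the subtrees of the children numbered by $\iota(C(x,a)\times[B])$. It costs $1/(|X|N^{k-j})$ in stages $1,\dots,j$, and $W$ afterwards. We call a purchase of this set *timely* if it is made by stage $j$. To ensure feasibility, each leaf also forms a singleton set of cost $W$ in every stage. Every purchase that is not timely thus costs $W$.

*Scenarios.* Fix $\iota_1\in\Omega$. Each stage $j\ge2$ reveals an independent, uniformly random $\iota_j\in\Omega$. At nodes of height $j$, bundles are taken with respect to $\iota_j$.

*Targets.* We define recursively when a leaf has *signature* $(\tau,J)$ at a node $v$.

- If the leaf is $v$ itself or the spare leaf of $v$, then it has signature $(\tau,\emptyset)$ at $v$, for every test $\tau$.
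- If it has signature $(\tau,J')$ at a child $u$ of $v$, and $u$ is in the bundle of a point $(\tau,J,z)$ with the same test $\tau$, then it has signature $(\tau,J\cup J')$ at $v$.

The target consists of the leaves that have signature $(\tau,[G])$ at the root for some $\tau$.

This is a deadline instance, and it is constructed deterministically in polynomial time. Its set system is $b$-hierarchical whenever $b\ge B\max_{x,a}|C(x,a)|$.

**Lemma 6.1** *If the label cover instance has value 1, then $OPT\le k$.*

**Proof :** Let $(a_x),(c_y)$ satisfy every edge. In stage $j$, buy $S(v,\iota_j,x,a_x)$ for all $x\in X$ and all $v$ at height $j$. Each stage costs 1.

Consider a target leaf with signature $(\tau,[G])$, where $\tau=(y,x_1,\dots,x_R,h)$. At some height, the path to this leaf passes through the bundle of a point $(\tau,J,z)$ with $h(c_y)\in J$. By Lemma 4.3, one of the sets bought at that height contains the leaf. ■

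### 6.2 Adding up the slack

Assume now that the label cover instance has value at most $\delta$. Fix a policy. The quantities defined below are random variables that depend on $\iota_2,\dots,\iota_k$.

Let $v$ be a node at height $j\ge1$, and let $\ell_v|X|$ be the number of sets attached to $v$ that are bought in time. Call such a set $S(v,\iota,x,a)$ *proper* if $\iota=\iota_j$, and *stray* otherwise. The proper sets define lists $L_x$, and we let $g_v(\tau)$ be the slack of $\tau$ for these lists. Say that $\tau$ is *touched* at $v$ if a stray set contains the subtree of a child in the bundle of some point $(\tau,J,z)$.

Define $\Psi(v,\tau)=0$ for nodes at height 0. For a node $v$ at height $j\ge1$, define
$$m_v(\tau)=\min_{J,z}\ \max\big\{\Psi(u,\tau): u\text{ is a child of }v\text{ in the bundle of }(\tau,J,z)\big\},$$
$$\Psi(v,\tau)=\begin{cases}0&\text{if }\tau\text{ is touched at }v,\\ g_v(\tau)+m_v(\tau)&\text{otherwise.}\end{cases}$$
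Then $\Psi(v,\tau)$ is an integer between 0 and $jG$. Because of the deadlines, *it is determined by $\iota_1,\dots,\iota_j$*.

**Lemma 6.2** *For every node $v$, test $\tau$ and $J\subseteq[G]$ with $|J|\le\Psi(v,\tau)$, some leaf with signature $(\tau,J)$ at $v$ is missed by all timely purchases of sets attached within the subtree of $v$.*

**Proof :** We use induction on the height. If $v$ has height 0, or if $\tau$ is touched at $v$, then $J=\emptyset$. We take $v$ itself or its spare leaf, respectively.

Otherwise, write $J=J_1\cup J_2$ with $|J_1|\le g_v(\tau)$ and $|J_2|\le m_v(\tau)$. By the definition of slack, there is a point $(\tau,J_1,z)$ whose bundle is missed by all proper sets at $v$. The stray sets miss this bundle too, since $\tau$ is not touched. The bundle contains a child $u$ with $\Psi(u,\tau)\ge m_v(\tau)\ge|J_2|$. The leaf given by induction for $u$, $\tau$ and $J_2$ has the required properties. ■

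Let $\psi_j$ be the expectation of the average of $\Psi(v,\tau)$ over all tests $\tau$ and all nodes $v$ at height $j$. Let $\bar\ell_j$ be the expectation of the average of $\ell_v$ over those nodes. By the choice of costs, the timely purchases have expected cost at least $\sum_j\bar\ell_j$.

**Lemma 6.3** *For $j=1,\dots,k$,*
$$\psi_j\ \ge\ \psi_{j-1}+\frac{2G}k-\frac{GR}{k^2s}\,\bar\ell_j-5.$$

**Proof :** Fix a node $v$ at height $j$. Write $\ell_v=\ell'+\ell''$, where $\ell'$ accounts for the proper sets and $\ell''$ for the stray sets. By Lemma 5.1(a), each stray set touches fewer than $7B$ tests. So by (1), the fraction of touched tests is at most $7B\ell''/s^4$.

A touched test loses the amount $g_v(\tau)+m_v(\tau)\le kG$ in the definition of $\Psi$. Since $B=O(s)$, for large $s$ the average loss is at most
$$kG\cdot\frac{7B\ell''}{s^4}\ \le\ \frac{GR}{k^2s}\,\ell''.$$
Applying Lemma 4.4 to the proper sets, we obtain in every scenario
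$$\mathrm E_\tau[\Psi(v,\tau)]\ \ge\ \mathrm E_\tau[m_v(\tau)]+\frac{2G}k-\frac{GR}{k^2s}\,\ell_v-3. \tag{5}$$

Next fix $\tau$ and condition on $\iota_1,\dots,\iota_{j-1}$. This fixes $\Psi(u,\tau)$ for all $N$ children $u$ of $v$. Let $\mu$ be the average of these values. We claim that
$$\mathrm E\big[m_v(\tau)\mid\iota_1,\dots,\iota_{j-1}\big]\ \ge\ \mu-2. \tag{6}$$
For $j=1$ we have $m_v(\tau)=\mu=0$. For $j\ge2$, let $A$ be the set of children with $\Psi(u,\tau)\ge\mu-1$, and let $f=|A|/N$. From $\mu\le(1-f)(\mu-1)+fkG$ we get $f\ge1/(kG+1)$.

The placement $\iota_j$ is still uniformly random, and there are $2^GD$ points with test $\tau$. By Lemma 5.1(b) and (4), the probability that one of their bundles misses $A$ is at most
$$2^GD\cdot2e^{-B/(kG+1)}\ \le\ \frac1{kG}.$$
If none of them misses $A$, then $m_v(\tau)\ge\mu-1$. Since always $m_v(\tau)\ge0$ and $\mu\le kG$, this proves (6).

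Take expectations in (5), apply (6), and average over $v$. ■

**Lemma 6.4** *If the label cover instance has value at most $\delta$, then $OPT\ge\big(1-\frac{5k}G\big)\frac{k^2s}R$.*

**Proof :** Let $c=\sum_j\bar\ell_j$, and let $p$ be the probability that the policy makes some purchase that is not timely. The expected cost of the policy is at least $c+Wp$.

If all purchases are timely, then $\Psi(\text{root},\tau)<G$ for every $\tau$, since otherwise Lemma 6.2 with $J=[G]$ gives an uncovered target leaf. In every case $\Psi\le kG$. So $\psi_k\le G+kGp$. On the other hand, summing Lemma 6.3 from $\psi_0=0$ gives
$$\psi_k\ \ge\ 2G-\frac{GR}{k^2s}\,c-5k.$$
Hence $\frac R{k^2s}c+kp\ge1-\frac{5k}G$. Multiply by $k^2s/R$ and recall that $W=k^3s/R$. ■

**Theorem 6.5** *Fix $k\ge2$ and $\epsilon\in(0,1)$. For every sufficiently large constant $b$, the following hold with $\rho=H_b$.*

*(a) The $b$-hierarchical set systems have an LP-relative $\rho$-approximation algorithm. Their $k$-stage covering problem with explicit scenarios has a $k\rho$-approximation algorithm.*

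*(b) It is NP-hard to approximate this $k$-stage problem within $(1-\epsilon)k\rho$, even on deadline instances.*

**Proof :** Part (a) is Lemma 2.4 together with Theorem 2.2.

For (b), take $R\ge4/\epsilon$, a power of two $G\ge10k/\epsilon$, and $s=\lceil(R-2)H_b\rceil$. When $b$ is large, $s$ is as large as required above. By (2) and (4),
$$\ln\Big(B\max_{x,a}|C(x,a)|\Big)\ \le\ \frac{R-2}{R-1}\ln b+O(\log\log b)\ \le\ \ln b,$$
so the set system is $b$-hierarchical. By Theorem 4.1 and Lemmas 6.1 and 6.4, it is NP-hard to distinguish $OPT\le k$ from $OPT\ge(1-5k/G)k^2s/R$. The ratio of these bounds is
$$\Big(1-\frac{5k}G\Big)\frac{ks}R\ \ge\ \Big(1-\frac\epsilon2\Big)\Big(1-\frac2R\Big)kH_b\ >\ (1-\epsilon)kH_b.\qquad■$$

## 7 Applications

In multicut on trees, the sets are the edges of a tree, and the target is a collection of vertex pairs whose connecting paths must be cut. Laminar set cover is the special case in which the tree is rooted and every pair consists of the root and a leaf. An edge then stands for the set of leaves below it.

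### 7.1 Hardness on trees

A hypergraph is *$t$-partite* if its vertices are given in $t$ parts and each hyperedge has exactly one vertex in each part. Let $\nu$ and $\nu^*$ denote the minimum sizes of a vertex cover and of a fractional vertex cover.

**Theorem 7.1 ([10])** *For every $t\ge4$ and $\epsilon>0$, vertex cover in $t$-partite hypergraphs is NP-hard to approximate within $\frac t2-1+\frac1{2t}-\epsilon$, and Unique-Games-hard to approximate within $\frac t2-\epsilon$.*

Vertex weights in these instances can be removed in the usual way: round them to polynomially bounded integers and replace each vertex by that many copies. We show that $k$ stages allow a single tree to simulate any such hypergraph with $t=k$ or $t=2k$.

**Lemma 7.2** *Fix $k$, $r\in\{1,2\}$ and $\epsilon>0$. Given an $rk$-partite hypergraph, one can construct in randomized polynomial time a deadline instance of $k$-stage multicut on trees with $LP\le\nu^*$ and $OPT\le\nu$, such that $OPT\ge\nu-\epsilon$ with probability at least $2/3$. For $r=1$, it is an instance of laminar set cover.*

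**Proof :** Merge the parts into groups $V_1,\dots,V_k$ of $r$ parts each, and add isolated vertices so that all groups have the same size $n$. Write each hyperedge as the union of $r$ disjoint *strings* $\sigma\in V_1\times\dots\times V_k$. Let $\mathcal W$ be the set of strings that occur, and let $M=|\mathcal W|$. Put $\eta=\epsilon/(3kn)$, and let $N$ be the least multiple of $n$ with
$$n2^Me^{-2\eta^2N/n}\le\eta.$$
This $N$ is polynomially bounded.

*Labelings.* A *labeling* assigns the labels $1,\dots,n$ to the elements of $[N]$, using each label $N/n$ times. Call it *fair* to a tuple $(P_1,\dots,P_N)$ of subsets of $\mathcal W$ if, for every label $a$ and every $Q\subseteq\mathcal W$,
$$\Pr_i[P_i\not\subseteq Q]\ \le\ \Pr_i[P_i\not\subseteq Q\mid i\text{ has label }a]+\eta,$$
where $i$ is uniform on $[N]$. By Hoeffding's inequality for sampling without replacement [11] and a union bound over $a$ and $Q$, a random labeling is unfair to a given tuple with probability at most $\eta$.

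Draw $T=\lceil MN/\eta^2\rceil$ independent random labelings. For a given tuple, more than $2\eta T$ of them are unfair with probability at most $e^{-2MN}$. There are $2^{MN}$ tuples. So, with probability at least $1-(2/e^2)^{MN}\ge2/3$, every tuple has at most $2\eta T$ unfair labelings among those drawn. We assume this event when proving the lower bound on $OPT$.

*The instance.* Take the complete $N$-ary tree of height $k$. An edge has height $j$ if its upper endpoint does. Such an edge costs $n/N^{k-j+1}$ up to stage $j$, and $W=n$ afterwards. Stage 1 uses the first labeling, and each later stage chooses one of the $T$ labelings uniformly and independently. The labeling of stage $j$ labels the child edges of every node at height $j$ by the vertices of $V_j$.

After stage $k$, the path from each leaf to the root spells a string. If $r=1$, every leaf that spells a hyperedge must be separated from the root. If $r=2$, every two leaves that spell the two strings of a hyperedge must be separated from each other. Their top edges have different labels, so the path between them passes through the root.

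*Upper bound.* Given a vertex cover, buy in stage $j$ all edges of height $j$ whose labels belong to it. This is feasible, and each vertex of the cover contributes cost exactly 1. So $OPT\le\nu$. The same argument applied to a fractional cover gives $LP\le\nu^*$.

*Lower bound.* Fix a policy. Call an edge *intact* if it is not bought by its deadline. Set $P_v=\mathcal W$ for each leaf $v$. For $v$ at height $j\ge1$, set
$$P_v=\{\sigma:\ \sigma\in P_u\text{ for some child }u\text{ whose edge is intact and has label }\sigma_j\}.$$
Then $P_v$ is determined by the end of stage $j$. Let $\varphi(v)$ be the minimum size of a vertex set that meets every string in $\mathcal W\setminus P_v$. We have $\varphi(v)\le n$ always, since $V_1$ meets every string, and $\varphi(v)=0$ at the leaves.

Let $v$ have height $j\ge1$. For $a\in V_j$, let $x_a$ be the fraction of its child edges with label $a$ that are not intact. We claim that if the stage-$j$ labeling is fair to the tuple $(P_u)$ of its children, then
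$$\varphi(v)\ \le\ \frac1N\sum_u\varphi(u)+\sum_{a\in V_j}x_a+n\eta. \tag{7}$$

Let $Q_a$ be the union of the sets $P_u$ over the children whose edges are intact and have label $a$. Among the children with label $a$, at most an $x_a$ fraction have $P_u\not\subseteq Q_a$. By fairness, at most an $x_a+\eta$ fraction of all children do.

For each child $u$, take a set attaining $\varphi(u)$ and add all $a\in V_j$ with $P_u\not\subseteq Q_a$. The average size of the resulting sets is at most the right side of (7). If a string $\sigma\in\mathcal W$ avoids the set built for $u$, then $\sigma\in P_u\subseteq Q_{\sigma_j}$, and so $\sigma\in P_v$. Each of these sets therefore has size at least $\varphi(v)$. This proves (7).

For $j=1$ all the $P_u$ are equal, so every labeling is fair. For $j\ge2$ the tuple is determined before the labeling is chosen. The labeling is then unfair with probability at most $2\eta$, and in that case we use $\varphi(v)\le n$. Moreover, the average of $\sum_ax_a$ over the nodes at height $j$ is the cost, at the lower price, of the edges of height $j$ that are not intact. Take expectations, average over the nodes at each height, and sum over the heights. We obtain
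$$\mathrm E[\varphi(\text{root})]\ \le\ \mathrm E[\text{cost of purchases made by their deadlines}]+3kn\eta.$$

A string of $\mathcal W$ lies in $P_{\text{root}}$ exactly when some leaf spelling it has an intact path to the root. If the policy buys no edge after its deadline, then by feasibility every hyperedge has a string outside $P_{\text{root}}$. Hence $\varphi(\text{root})\ge\nu$. Otherwise its late purchases cost at least $n\ge\nu$. In both cases, $\varphi(\text{root})$ plus the cost of late purchases is at least $\nu$. The expected cost of the policy is therefore at least $\nu-3kn\eta=\nu-\epsilon$. ■

### 7.2 Matching algorithms

An *$\alpha$-rounding* receives the fractional purchases $y_1,\dots,y_k$ one stage at a time. It buys each edge $e$ in stage $i$ with probability at most $\alpha y_i(e)$. With probability 1, it cuts every admissible target path whose length under $y_1+\dots+y_k$ is at least 1.

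For explicit scenarios, applying an $\alpha$-rounding to an optimal fractional policy gives expected cost at most $\alpha\cdot LP$, whatever the costs. In the black-box model it can replace the rounding step of [21].

Root the tree, and let $d_i(v)$ be the distance from the root to $v$ under $y_i$. The edge from a parent $p$ to a child $u$ *crosses* a number $\theta$ in stage $i$ if $d_i(p)<\theta\le d_i(u)$. For laminar families we use the correlated thresholds of Lovász [13] (see also [1]).

**Lemma 7.3** *Laminar set cover has a polynomial-time $\frac k2$-rounding.*

**Proof :** Let $t$ be uniform on $[0,1]$. The pair $(t,1-t)$ has uniform marginals and sum 1. The triple $(t,\ (t+\frac12)\bmod1,\ (1-2t)\bmod1)$ has uniform marginals and, almost surely, sum $3/2$. Combining pairs with at most one triple and scaling by $2/k$, we obtain $\theta_1,\dots,\theta_k$, each uniform on $[0,2/k]$, with $\sum_i\theta_i=1$.

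In stage $i$, buy the edges that cross $\theta_i$. An edge $e$ is bought with probability at most $\frac k2y_i(e)$. If $\sum_id_i(v)\ge1$, then $d_i(v)\ge\theta_i>0$ for some $i$. An edge on the path from the root to $v$ is bought in that stage. ■

For general paths we cut at regularly spaced distances from the root, with an independent random shift in each stage. On average, a vertex is only half a period above the next cut. We add further cuts below the few vertices at which the shifts so far have been unfavorable.

**Lemma 7.4** *Multicut on trees has a polynomial-time $\big(k+O(\sqrt{k\log k})\big)$-rounding.*

**Proof :** Let $t=\sqrt{(k\ln k)/2}+\ln k$ and $\Delta=1/(k+1+2t)$. Choose $\theta_1,\dots,\theta_k$ independently and uniformly from $[0,\Delta)$. The *main marks* of stage $i$ are the numbers in $\theta_i+\Delta\mathbb Z$, and its *extra marks* are those in $\theta_i+\Delta/2+\Delta\mathbb Z$.

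Let $r_i(v)\in(0,\Delta]$ be the distance from $d_i(v)$ to the least main mark of stage $i$ that exceeds it. For a fixed $v$, these distances are independent and uniform. Call $v$ *heavy* in stage $i$ if
$$\sum_{j<i}r_j(v)>\Big(\frac{i-1}2+t\Big)\Delta.$$
Call $p$ *alerted* in stage $i$ if some ancestor $v$ of $p$, possibly $p$ itself, is heavy in stage $i$, and no edge between $v$ and $p$ crossed a main mark in an earlier stage.

In stage $i$, buy every edge that crosses a main mark. Also buy every edge that crosses an extra mark and whose upper endpoint is alerted.

*Feasibility.* Consider a downward path from a vertex $v$ on which no edge is ever bought. Its length under $y_j$ is less than $r_j(v)$ for every $j$. If $v$ is heavy in stage $j$, then all vertices of the path are alerted, so that length is also less than $\Delta/2$. Let $i$ be the last stage in which $v$ is not heavy. It exists because no vertex is heavy in stage 1. The total length of the path is less than
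$$\Big(\frac{i-1}2+t\Big)\Delta+\Delta+(k-i)\frac\Delta2\ =\ \frac12.$$
Every path is the union of at most two downward paths. So every path of total length at least 1 is cut.

*Cost.* Suppose that $p$ is alerted in stage $i$ because of $v$. Then $r_j(v)=r_j(p)+d_j(p)-d_j(v)$ for all $j<i$. Hence one of two events occurs:

- $\sum_{j<i}r_j(p)>\big(\frac{i-1}2+\sqrt{(k\ln k)/2}\big)\Delta$. By Hoeffding's inequality, this has probability at most $1/k$.
- Some upward path from $p$ has length greater than $\Delta\ln k$ under $y_1+\dots+y_{i-1}$, and crossed no main mark before stage $i$. It suffices to consider the shortest upward path that is this long. If its lengths in the separate stages are $l_j$, the probability is $\prod_{j<i}\max(0,1-l_j/\Delta)\le1/k$.

So $p$ is alerted with probability at most $2/k$, and this event is independent of $\theta_i$. An edge $e$ crosses a mark of either given kind with probability at most $y_i(e)/\Delta$. It is therefore bought in stage $i$ with probability at most $(1+2/k)(k+1+2t)\,y_i(e)$. ■

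**Theorem 7.5** *For every $\epsilon>0$, the following hold for instances with explicit scenarios. The hardness statements are under randomized reductions, and hold on deadline instances.*

*(a) For $k\ge2$, $k$-stage multicut on trees has a randomized $\big(k+O(\sqrt{k\log k})\big)$-approximation algorithm. It is NP-hard to approximate within $k-1+\frac1{4k}-\epsilon$, and Unique-Games-hard to approximate within $k-\epsilon$.*

*(b) For $k\ge2$, $k$-stage laminar set cover has a randomized $\frac k2$-approximation algorithm. For $k\ge4$, it is NP-hard to approximate within $\frac k2-1+\frac1{2k}-\epsilon$, and Unique-Games-hard to approximate within $\frac k2-\epsilon$.*

**Proof :** The algorithms are those of Lemmas 7.4 and 7.3. For hardness, combine Theorem 7.1 with Lemma 7.2, taking $r=2$ for (a) and $r=1$ for (b). Since $\nu\ge1$, an arbitrarily small additive error in Lemma 7.2 is also an arbitrarily small relative error. ■

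For $t\ge3$, there are $t$-partite hypergraphs with $\nu/\nu^*$ arbitrarily close to $t/2$ [1]. Lemma 7.2 therefore also gives unconditional bounds. The $k$-stage LP has integrality gap at least $k$ for multicut on trees, and exactly $k/2$ for laminar set cover.

Theorem 6.5 attains the full factor $k$ for large constants $\rho$, whereas for $\rho=1$ we have shown only that a factor $k/2$ is needed. We do not know whether $k$ is needed there too. We also leave open whether linear growth persists when $\lambda$ is independent of the input size, or when all costs inflate in the same proportion.
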